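\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\y}{\mathbf{y}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\II}{\mathbf{I}}

\begin{document}

\title{Minimum Leader Selection for Laplacian Controllability of Unweighted Trees in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\quad
For every unweighted tree on $n$ vertices, we find a minimum leader set and count all controlling sets of each size in time $2^{O(n/\sqrt{\log n})}$. A reduction of nearly linear size shows that the exponent cannot be lowered to $O(n^{1-\varepsilon})$ unless 3-SAT with $m$ clauses is solvable in time $2^{O(m^{1-\varepsilon/2})}$. For uniformly random labelled trees, a minimum leader set is found in expected linear time, and the fraction of leaders converges in probability. We also remove the degree restriction from Dai's characterization of the minimal perfect critical sets of trees that have an isolated vertex. Explicit formulas follow for two classes containing the Cayley trees, and they correct the earlier values for Cayley trees from the ninth generation on.

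\medskip
\noindent\textbf{Keywords}\quad
Controllability; minimum leader selection; minimal perfect critical set; tree; subexponential algorithm; random tree

\section{Introduction}

An undirected network with Laplacian dynamics is steered through its leaders. One wants to know the least number $n_l$ of leaders that make it controllable, where to put them, and the number $n_s$ of optimal choices. Dai \cite{Dai} studied these questions through the supports of Laplacian eigenvectors and computed the answers for particular networks. This paper treats all unweighted trees.

\subsection{Literature Review}

The model is due to Tanner \cite{Tanner}, and an eigenvector test for several leaders appears in \cite{JWLW}. For general matrices, Olshevsky \cite{Olshevsky} proved that minimizing the number of actuated variables is NP-hard, even approximately. If an input may act on many vertices, the least number of inputs is the largest eigenvalue multiplicity \cite{Yuan}. For leaders this is only a lower bound.

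Ji, Lin and Yu \cite{JLY} described uncontrollability of trees by downer branches, and Parlangeli \cite{Parlangeli} studied starlike trees. Cayley trees with adjacency dynamics were treated in \cite{Xu}.

The closest work is \cite{Dai}. Its Theorem 5 describes the minimal perfect critical sets (MPCS) $S$ of a tree under two assumptions: $S$ induces a subgraph with an isolated vertex, and each vertex of $S$ has at most one neighbor outside $S$. Its applications are deterministic scale-free networks, which are not trees and are not discussed here, and Cayley trees. A later algorithm for lobsters \cite{Dai2} was evaluated experimentally and may fail. We know of no earlier subexponential exact algorithm for all trees.

Several of our tools are classical. The zero patterns of eigenvectors of trees go back to Fiedler \cite{Fiedler}; see also \cite{BK}. Recursion (\ref{eq:a}) below is the one used by Jacobs and Trevisan \cite{JT}. The idea of doing arithmetic with its values at an algebraic number comes from Salez \cite{Salez}. Interlacing and Kronecker's theorem were used to factor polynomials of starlike trees in \cite{MRS}, and trees with irreducible adjacency polynomials are constructed in \cite{AM}.

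Section \ref{sec:mpcs} removes the second assumption from Theorem 5 of \cite{Dai}. Section \ref{sec:main} contains the main results. Theorem \ref{thm:alg} computes $n_l$, $n_s$ and a minimum leader set of any tree in time $2^{O(n/\sqrt{\log n})}$. Theorem \ref{thm:red} encodes vertex cover in $N$-vertex graphs of maximum degree three into trees with only $O(N\log^7N)$ vertices. Theorem \ref{thm:random} gives expected linear time and limit laws for uniformly random labelled trees. Section \ref{sec:ex} derives explicit formulas, and Section \ref{sec:end} concludes.

\subsection{Notations and Preliminary Results}

Throughout, $T=(V,E)$ is an unweighted tree with $n\ge2$ vertices, degrees $d(v)$ and Laplacian $\LL$. Vertices of degree one are \emph{pendent}. For $U\subseteq V$, the induced subgraph is $T[U]$ and the principal submatrix is $\LL[U]$. The multiplicity of $\lambda$ as an eigenvalue of $\LL$ is $m(\lambda)$, and $M=\max_\lambda m(\lambda)$.

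A set $X\subseteq V$ \emph{controls} $T$ if the dynamics $\dot x_v=-(\LL\mathbf{x})_v$, $v\notin X$, is controllable with the states of $X$ as inputs. A \emph{minimum leader set} is a smallest such set.

\begin{proposition}[\cite{JWLW}; Proposition 1 of \cite{Dai}]
$X$ controls $T$ if and only if no eigenvector of $\LL$ vanishes on $X$.
\end{proposition}

Hence $n_l\ge M$. An \emph{MPCS} is an inclusion-minimal support of an eigenvector, so $X$ controls $T$ exactly when it meets every MPCS. Put
\[
Q_T(z)=\sum_{X\text{ controls }T}z^{|X|}.
\]
Its lowest term is $n_sz^{n_l}$. As in \cite{Dai}, let $N_1=n_l/n$ and $N_2=n_s/\binom{n}{n_l}$.

\section{Minimal Perfect Critical Sets of Trees}\label{sec:mpcs}

For nonempty $S\subseteq V$, form a bipartite forest $H_S$. Its nodes are the components of $T[S]$ and the vertices outside $S$ that have a neighbor in $S$. Adjacency is inherited from $T$.

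\begin{definition}
$S$ is \emph{linked} if $H_S$ is connected and every vertex outside $S$ has zero or two neighbors in $S$. A connected set $U$ is a \emph{$\lambda$-block} if $\LL[U]-\lambda\II$ has a null vector with no zero entry.
\end{definition}

For a $\lambda$-block, this null space is one-dimensional \cite{Fiedler}. The next proposition is a form of the structure theory in \cite{Fiedler,BK}.

\begin{proposition}\label{prop:support}
$S$ is minimal among the supports of $\lambda$-eigenvectors if and only if $S$ is linked and every component of $T[S]$ is a $\lambda$-block.
\end{proposition}

\begin{proof}
Suppose the two conditions hold. A $\lambda$-eigenvector supported within $S$ is given by one scalar for each component. Each outside node of $H_S$ imposes one equation, with nonzero coefficients, on two of these scalars. Since $H_S$ is a tree, the solutions form a line, and every nonzero solution has support $S$.

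Conversely, let $S$ be a minimal support for $\lambda$. Its components are $\lambda$-blocks, and the eigenvalue equation shows that every outside node of $H_S$ has degree at least two. Root one tree of $H_S$ at a component. Going downwards, keep all children of each kept component and exactly one child of each kept outside node. The kept components form a linked set. By the first part it is a support, so it equals $S$.
\end{proof}

\begin{theorem}\label{thm:mpcs}
Suppose that $T[S]$ has an isolated vertex. Then $S$ is an MPCS if and only if $S$ is linked and every component of $T[S]$ is a $1$-block.
\end{theorem}

\begin{proof}
Let $S$ be an MPCS with eigenvalue $\lambda$. By Proposition \ref{prop:support}, it suffices to show $\lambda=1$. The equation at the isolated vertex makes $\lambda$ a positive integer. A leaf of $H_S$ is a component $U$ with exactly one outgoing edge, so $\det\LL[U]=1$ by the matrix-tree theorem. The integer eigenvalue $\lambda$ of $\LL[U]$ divides this determinant. This step follows \cite{GMS}.

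Conversely, $S$ is a minimal support for the eigenvalue $1$. Let $\y$ be a $\mu$-eigenvector supported within $S$. Root $T$ and take a deepest vertex $p$ with $y_p\ne0$. It has no child, since the equation at a child would give $y_p=0$. Thus $p$ is pendent. Every $1$-eigenvector vanishes at the neighbor of $p$, so this neighbor is outside $S$. The equation at $p$ now gives $\mu=1$, and the support of $\y$ is $S$.
\end{proof}

Suppose in addition that each vertex of $S$ has at most one outside neighbor. By Lemma 2 of \cite{Dai}, all components are then $1$-blocks precisely when each vertex has exactly one. This gives Theorem 5 of \cite{Dai}, with the requirement that $S$ be linked made explicit.

\section{Minimum Leader Sets of Trees}\label{sec:main}

\subsection{A Criterion for Controllability}

We now test whether $X$ meets every MPCS without listing them. Root $T$ at a vertex $o$, and let $T_v$ consist of $v$ and its descendants. The index $c$ runs over the children of $v$. By the Schur complement formula,
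\begin{equation}\label{eq:a}
a_v(x):=\frac{\det(\LL[T_v]-x\II)}{\det(\LL[T_v\setminus\{v\}]-x\II)}=d(v)-x-\sum_c\frac1{a_c(x)}.
\end{equation}
These rational functions take values in $\mathbb R\cup\{\infty\}$. Let $Z_v(\lambda)=\{c:a_c(\lambda)=0\}$. By the spectral theorem, $1/a_c(x)$ has the form $\sum_iw_i/(\theta_i-x)$ with $w_i\ge0$. Poles therefore cannot cancel in (\ref{eq:a}), and $a_v(\lambda)=\infty$ if and only if $Z_v(\lambda)\neq\emptyset$.

Given $X\subseteq V$, define nonnegative integers from the bottom up by
\begin{equation}\label{eq:beta}
\beta_v(\lambda)=
\begin{cases}
\sum_{c\in Z_v(\lambda)}\beta_c(\lambda),&Z_v(\lambda)\ne\emptyset,\\[2pt]
\mathbf 1_{v\notin X}\prod_c\beta_c(\lambda),&Z_v(\lambda)=\emptyset.
\end{cases}
\end{equation}
The following is a recursive counterpart of the downer branch condition of \cite{JLY}.

\begin{proposition}\label{prop:crit}
For $\lambda\in\mathbb R$, no $\lambda$-eigenvector vanishes on $X$ if and only if
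\begin{enumerate}
\item[(i)] $\beta_v(\lambda)\le1$ for all $v$, and
\item[(ii)] $\beta_o(\lambda)=0$ if $a_o(\lambda)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We omit the argument $\lambda$. Let $W_v$ be the space of vectors on $T_v$ that vanish on $X\cap T_v$ and satisfy the eigenvalue equation on $T_v\setminus\{v\}$. Put $\partial_v=(d(v)-\lambda)y_v-\sum_cy_c$. Assuming $\beta_u\le1$ for all $u\in T_v\setminus\{v\}$, we prove three statements by induction:
\begin{itemize}
\item $\dim W_v=\beta_v$;
\item $\partial_v=a_vy_v$ on $W_v$, where this means $y_v=0$ if $a_v=\infty$;
\item if $\beta_v\le1$, then $\y\mapsto(y_v,\partial_v)$ is injective on $W_v$.
\end{itemize}
A vector belongs to $W_v$ exactly when its restrictions belong to the spaces $W_c$, $\partial_c=y_v$ for all $c$, and $y_v=0$ if $v\in X$. For $c\notin Z_v$, the induction hypothesis shows that $\partial_c$ is injective on $W_c$ and $y_c=\partial_c/a_c$. For $c\in Z_v$, it shows that $\partial_c=0$ and $y_c$ is injective on $W_c$.

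If $Z_v=\emptyset$, then $y_v$ determines $\y$, and it can be nonzero exactly when $v\notin X$ and all $\beta_c=1$. Also $\partial_v=a_vy_v$ by (\ref{eq:a}). If $Z_v\ne\emptyset$, then $y_v=0$, $W_v\cong\bigoplus_{c\in Z_v}W_c$ and $\partial_v=-\sum_{c\in Z_v}y_c$. The three statements follow in both cases.

Suppose (i) fails, and take a lowest $v$ with $\beta_v\ge2$. Then $Z_v\neq\emptyset$, and $W_v$ contains a nonzero vector with $y_v=\partial_v=0$. Its extension by zero is an eigenvector vanishing on $X$. Suppose instead that (i) holds. The eigenvectors vanishing on $X$ are the nonzero $\y\in W_o$ with $\partial_o=0$, and they exist exactly when $\beta_o=1$ and $a_o=0$.
\end{proof}

\subsection{Exact Solution for All Trees}

Conjugate eigenvalues give the same recursion (\ref{eq:beta}), because $a_v\in\mathbb Q(x)$. Let $r$ be the number of distinct monic irreducible factors of $\det(x\II-\LL)$ over $\mathbb Q$.

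\begin{lemma}\label{lem:r}
$r=O(n/\sqrt{\log n})$.
\end{lemma}

\begin{proof}
The eigenvalues are nonnegative and sum to $2n-2$. Fix an integer $k\ge1$. At most $3n/k$ factors have degree or root sum greater than $k$. For any other factor, the $j$th elementary symmetric function of the roots is an integer between $0$ and $k^j/j!\le e^k$. There are at most $k(e^k+1)^k\le e^{3k^2}$ such polynomials. For large $n$, take $k=\lfloor\frac12\sqrt{\ln n}\rfloor$ to get $r\le3n/k+n^{3/4}$.
\end{proof}

\begin{theorem}\label{thm:alg}
For every unweighted tree, $Q_T$, $n_l$, $n_s$ and a minimum leader set can be computed deterministically in time $4^rn^{O(1)}\le2^{O(n/\sqrt{\log n})}$.
\end{theorem}

\begin{proof}
Factor the characteristic polynomial in polynomial time \cite{LLL}, and let $\lambda_i$ denote a root of its $i$th factor. Write each $a_v$ in lowest terms. Then $a_v(\lambda_i)=0$ exactly when the $i$th factor divides the numerator. Thus all sets $Z_v(\lambda_i)$ are found exactly in polynomial time.

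For each $v$ and each $\mathbf b\in\{0,1\}^r$, store $\sum z^{|X|}$ over the sets $X\subseteq T_v$ that satisfy (i) on $T_v$ for all $\lambda_i$ and have $(\beta_v(\lambda_i))_i=\mathbf b$. To compute this table, merge the children one at a time. In coordinate $i$, keep the partial sum or partial product prescribed by (\ref{eq:beta}), and discard a combination when a sum reaches $2$. Then account for the two choices $v\in X$ and $v\notin X$.

Each merge uses at most $4^r$ multiplications of polynomials with degree at most $n$ and coefficients at most $2^n$. There are $n-1$ merges. By Proposition \ref{prop:crit}, $Q_T$ is the sum of the entries at $o$ that satisfy (ii). Tracing back a term of lowest degree gives a minimum leader set. Lemma \ref{lem:r} gives the last bound.
\end{proof}

\subsection{A Reduction of Nearly Linear Size}

To see how far Theorem \ref{thm:alg} could be improved, we encode each edge of a graph by its own irreducible factor, using only polylogarithmically many vertices per edge.

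A \emph{branch} is a rooted tree regarded as $T_v$ for a non-root vertex $v$. Each of its vertices has degree one more than its number of children. Symbols such as $a_B$ refer to the root of the branch $B$. With $h_v=1-1/a_v$, equation (\ref{eq:a}) becomes
\begin{equation}\label{eq:h}
a_v(x)=1-x+\sum_ch_c(x).
\end{equation}

Let $J$ be a finite set of odd primes containing $3,5,7,11$. The branch $A_J$ consists of a root and, for each $p\in J$, a path with $(p-1)/2$ vertices attached by one end. We call these paths \emph{legs}. Let $\chi_J=\det(x\II-\LL[A_J])$, and let $\Lambda_J$ be its set of roots. Call $2+q+q^{-1}$ \emph{cyclotomic} if $q$ is a root of unity. In particular, $4$ is cyclotomic.

\begin{lemma}\label{lem:irr}
The polynomial $\chi_J$ is irreducible. The set $\Lambda_J$ is the zero set of $a_{A_J}$ and contains no cyclotomic number. If $J\neq J'$ and $|J|=|J'|$, then $\Lambda_J\cap\Lambda_{J'}=\emptyset$.
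\end{lemma}

\begin{proof}
Write $x=2+q+q^{-1}$ and $[k]=1+q+\dots+q^{k-1}$. The characteristic polynomials of path branches satisfy $\phi_0=1$, $\phi_1=x-1$ and $\phi_{j+1}=(x-2)\phi_j-\phi_{j-1}$. Hence $\phi_j=q^{-j}[2j+1]$. Its roots are simple and cyclotomic, and none is a root of $\phi_{j-1}$. The leg for $p=2j+1$ has
\[
h=1+\phi_{j-1}/\phi_j=(1+q^{-1})(1-1/[p]).
\]
Different legs have no common eigenvalue, and $a_{A_J}$ has a pole at each eigenvalue of a leg. Up to sign, $\chi_J$ is $a_{A_J}$ times the polynomials of the legs. So $\Lambda_J$ contains no eigenvalue of a leg and is the zero set of $a_{A_J}$. Also $0\notin\Lambda_J$, since $\det\LL[A_J]=1$. By (\ref{eq:h}), every element of $\Lambda_J$ satisfies
\begin{equation}\label{eq:q}
\sum_{p\in J}\Bigl(1-\frac1{[p]}\Bigr)=q+\frac1{q+1}.
\end{equation}

Suppose that such a $q$ has finite order $k$. By conjugation we may take $q=e^{2i\theta}$ with $\theta=\pi/k$. We have already excluded $k=2$ and $k\in J$. For $k=1$, the left side of (\ref{eq:q}) exceeds $2$ and the right side is $3/2$. Let $k\ge3$. A prime $p\equiv1\pmod k$ contributes zero. Every other $p\in J$ has residue between $2$ and $k-1$, so
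\[
\operatorname{Re}\frac1{[p]}=\sin^2\theta+\sin\theta\cos\theta\cot p\theta\le\sin^2\theta+\sin\theta\cos\theta\cot2\theta=\frac12.
\]
Since $k$ divides at most one of $2,4,6,10$, at least three primes are of the second kind. The left side of (\ref{eq:q}) thus has real part at least $3/2$. The right side has real part $\cos2\theta+1/2<3/2$, a contradiction.

The roots of $\chi_J$ are positive. The eigenvalues of the legs are below $4$, so by interlacing at most one root, counted with multiplicity, is at least $4$. If $\chi_J$ were reducible, one monic integer factor would have all its roots in $(0,4)$. By Kronecker's theorem these roots would be cyclotomic. Hence $\chi_J$ is irreducible.

The largest root is at least the diagonal entry $|J|+1\ge5$, so it corresponds to a real $q>2$. By (\ref{eq:q}), $\chi_J$ and $|J|$ determine $\sum_{p\in J}1/(q^p-1)$. Each term of the sequence $1/(q^j-1)$ is more than twice the next, so this sum determines $J$. Distinct monic irreducible polynomials have no common root.
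\end{proof}

A branch with given leaders is \emph{safe} if $\beta_u(\lambda)\le1$ for all its vertices and all real $\lambda$. A safe branch $B$ is \emph{open} at $\lambda$ if $\beta_B(\lambda)=1$, and \emph{closed} otherwise. It is \emph{resonant} at $\lambda$ if it is open and $a_B(\lambda)=0$.

Suppose that the child branches of $v$ are safe and that no two are resonant at the same number. By (\ref{eq:beta}), the branch at $v$ is safe, and the following rules hold at each $\lambda$.
\begin{enumerate}
\item[(R1)] If a child is resonant, then $v$ is open, is not resonant, and has $h_v=1$.
\item[(R2)] If no child is resonant, and either $v\in X$ or some child is closed, then $v$ is closed.
\item[(R3)] In the remaining case $v$ is open, and all terms of (\ref{eq:h}) are finite.
\end{enumerate}
In particular, paths and the branches $A_J$ are safe and everywhere open when they contain no leader. A path with a leader at its pendent end is everywhere closed.

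Let $D$ be the following branch with nine vertices. Its root has two children. The first carries two paths with one vertex each, and the second carries two paths with two vertices each. Its two \emph{standard leaders} are the pendent ends of one path from each pair. With these leaders, the first child is open only at $1$, the second is open only at the roots of $x^2-3x+1$, and neither is ever resonant. So $D$ is safe and everywhere closed. The same holds if all vertices of $D$ are leaders.

Two equal paths without leaders at a common parent violate (i). Hence every controlling set has at least two vertices in each copy of $D$.

\begin{lemma}\label{lem:gadget}
Let $A_1,A_2,A_3$ be branches of the form $A_J$, with at most $s$ vertices each and with pairwise disjoint root sets $\Lambda_1,\Lambda_2,\Lambda_3$. One can construct in polynomial time a branch $B$ with $O(s^3)$ vertices, containing specified disjoint copies of $D$, with the following property. Suppose that all leaders of $B$ lie in these copies and make them safe and everywhere closed. Then $B$ is safe and is resonant exactly on $\Lambda_1\cup\Lambda_2\cup\Lambda_3$. Adding its root to the leaders makes $B$ safe and everywhere closed.
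\end{lemma}

\begin{proof}
We first work with $A=A_1$ and $\Lambda=\Lambda_1$. Call a branch \emph{quiet} if it is safe, is never resonant, and is open on $\Lambda$. At every vertex built below, the only children that can be resonant are distinct legs of $A$ or distinct branches $A_i$. The rules (R1)--(R3) therefore always apply.

\emph{Step 1: the values $1$ and $-1$.} Let $F$ be a root with child branches $D$ and $A$. It is quiet, has $h_F=1$ on $\Lambda$, and is closed outside $\Lambda$.

Let $F'$ be a root carrying the legs of $A$ and two copies of $F$. Let $F''$ be a root carrying the legs of $A$ and one copy of $F'$. On $\Lambda$, both are open and
\[
a_{F'}=a_A+2=2,\qquad a_{F''}=a_A+\tfrac12=\tfrac12,\qquad h_{F''}=-1.
\]
Outside $\Lambda$, either a leg is resonant and (R1) applies to both roots, or (R2) closes first $F'$ and then $F''$. Thus both are quiet.

\emph{Step 2: linear functions.} Take the legs of $A$ and attach one $F$ and one $F''$ to each of their vertices. On $\Lambda$, the values $a_v$ along the legs are unchanged. They are finite and nonzero because $\Lambda$ has no cyclotomic element. Outside $\Lambda$, these vertices are all closed by (R2). The modified legs are therefore quiet. Since $a_A=0$ on $\Lambda$, their values $h$ sum to $\lambda-1$ at $\lambda\in\Lambda$.

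Consequently, for integers $\alpha\ge0$ and $\kappa$, there is a list of quiet branches, including at least one $F$, whose values $h$ sum to $\alpha\lambda+\kappa$ on $\Lambda$. Its total size is $O(\alpha s^2+(|\kappa|+1)s)$. To \emph{load} a vertex with $\alpha x+\kappa$ means to attach this list to it. Outside $\Lambda$, a loaded vertex with no resonant child is closed.

\emph{Step 3: negation.} For $i=2,3$, obtain $A_i^*$ from a copy of $A_i$ by loading each vertex $v$ with $2x-2d_v$, where $d_v$ is its degree in the branch $A_i$. On $\Lambda$, all values $a_v$ in $A_i$ are finite and nonzero. By induction, the corresponding values in $A_i^*$ are
\[
a_v^*=d_v-\lambda-\sum_c\frac1{a_c^*}+2\lambda-2d_v=-a_v,
\]
where $c$ runs over the original children. Outside $\Lambda$, the loaded vertices are closed. Thus $A_i^*$ is quiet, has $O(s^3)$ vertices, and satisfies $h_{A_i}+h_{A_i^*}=2$ on $\Lambda$.

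\emph{Step 4: assembly.} Let $K$ be a single vertex loaded with $2x-5$. On $\Lambda$ it has $a_K=\lambda-4\neq0$, so it is quiet. Let $B_1$ be a root that carries $A_2,A_2^*,A_3,A_3^*,K$ and is loaded with $x-6$. On $\Lambda_1$ it is open, with
\[
a_{B_1}=1-\lambda+4+\Bigl(1+\frac1{4-\lambda}\Bigr)+\lambda-6=\frac1{4-\lambda},\qquad h_{B_1}=\lambda-3.
\]
On $\Lambda_2\cup\Lambda_3$ it is open with $h_{B_1}=1$, by (R1). Elsewhere it is closed, so it is never resonant.

Define $B_2,B_3$ by permuting the indices, and let $B$ be a root carrying $B_1,B_2,B_3$. On each $\Lambda_i$ it is open, with $a_B=1-\lambda+(\lambda-3)+1+1=0$. Elsewhere it is closed. The last assertion is (R2).
\end{proof}

\begin{theorem}\label{thm:red}
Let $G$ be a graph with $N$ vertices, at least one edge, maximum degree at most three, and vertex cover number $\tau(G)$. One can construct in polynomial time an unweighted tree $T$ with $O(N\log^7N)$ vertices and an integer $k$ such that
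\[
n_l(T)=2k+\tau(G).
\]
Hence, if $n_l$ is computable for all trees in time $2^{O(n^{1-\varepsilon})}$ for some $0<\varepsilon<1$, then 3-SAT with $m$ clauses is solvable in time $2^{O(m^{1-\varepsilon/2})}$.
\end{theorem}

\begin{proof}
Put $t=\lceil\log_2 3N\rceil$. Consider the sets $J$ consisting of $3,5,7,11$ and $t$ of the next $2t$ primes. There are $\binom{2t}t\ge3N$ of them. By Lemma \ref{lem:irr}, their root sets are disjoint. By Chebyshev's estimate, each $A_J$ has at most $s=O(t^2\log t)$ vertices.

Assign a different $A_J$ to each edge of $G$. Give each vertex $u$ the branches of its incident edges, and complete them to a triple with branches used nowhere else. Let $B_u$ be the branch that Lemma \ref{lem:gadget} builds from this triple. Attach all $B_u$ to a root $o$. The resulting tree $T$ has $O(Ns^3)=O(N\log^7N)$ vertices. Let $k$ be the number of specified copies of $D$.

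Given a vertex cover, choose all standard leaders and the roots of the $B_u$ with $u$ in the cover. No two children of $o$ are resonant at the same number, so (i) holds. If $a_o(\lambda)=0$, then $Z_o(\lambda)=\emptyset$, and $\beta_o(\lambda)=0$ because some child is everywhere closed. So (ii) holds, and $n_l\le2k+\tau(G)$.

Conversely, let $X$ control $T$. It has at least $2k$ vertices in the copies of $D$. Suppose that for some edge $uv$ it has no other vertex in $B_u\cup B_v$. Add all vertices of all copies of $D$ to $X$. The enlarged set still controls $T$, but $B_u$ and $B_v$ are both resonant on the root set assigned to $uv$. This violates (i). Hence $|X|\ge2k+\tau(G)$.

Finally, 3-SAT with $m$ clauses reduces to vertex cover in a graph with maximum degree three and $O(m)$ vertices \cite{GJS}, and $(m\log^7m)^{1-\varepsilon}=O(m^{1-\varepsilon/2})$.
\end{proof}

\subsection{Random Trees}

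Most trees are much easier than the worst case. A \emph{hub} is a vertex with at least two pendent neighbors. The \emph{pieces} of $T$ are the components left after deleting every edge that joins two hubs. This deletion changes neither the pendent vertices nor the hubs.

\begin{lemma}\label{lem:pieces}
$X$ controls $T$ if and only if its part in each piece $P$ controls the tree $P$. In particular, $Q_T=\prod_PQ_P$.
\end{lemma}

\begin{proof}
Two pendent neighbors of a hub support a $1$-eigenvector, both in $T$ and in their piece. Either condition therefore forces $X$ to contain a pendent neighbor of every hub. An eigenvector that vanishes at a pendent vertex also vanishes at its neighbor. So only vectors vanishing at all hubs matter, and on these $\LL$ agrees with the direct sum of the Laplacians of the pieces.
\end{proof}

Let $\mathcal P$ be the set of isomorphism classes of trees with at least three vertices and no two adjacent hubs. For $P\in\mathcal P$ with $b(P)$ hubs, put
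\[
\rho=1-(1+e^{-1})e^{-1/e},\qquad w(P)=\frac{e^{\rho b(P)-|P|}}{|\operatorname{Aut}P|},\qquad \pi(P)=\rho\,b(P)\,w(P).
\]

\begin{lemma}\label{lem:tail}
$\sum_{P\in\mathcal P}w(P)\eta^{|P|}<\infty$ for some $\eta>1$.
\end{lemma}

\begin{proof}
In a rooted labelled tree with at least two vertices, mark each vertex that has at least two childless children. Count the trees with no two adjacent marked vertices, giving weight $e^\rho$ to each mark. Let $U_0,U_1$ be the exponential generating functions for an unmarked and a marked root. Decomposing at the root shows that $(U_0,U_1)$ is the limit of the iterates, started at $(0,0)$, of the monotone map
\[
\Phi_z(u_0,u_1)=\bigl(z(1+z)e^{u_0+u_1}-z,\ \ e^\rho z(e^z-1-z)e^{u_0}\bigr).
\]
At $z=1/e$, the point $\mathbf p=(1-\rho-1/e,\rho)$ is fixed, with Jacobian $\left(\begin{smallmatrix}1-\rho&1-\rho\\ \rho&0\end{smallmatrix}\right)$. Choose $\rho<\delta<\rho/(1-\rho)$. The Jacobian maps $(1,\delta)$ strictly below itself in both coordinates. Hence $\Phi_{1/e}$ maps $\mathbf p+\epsilon(1,\delta)$ strictly below itself for some small $\epsilon>0$. By continuity, so does $\Phi_{\eta/e}$ for some $\eta>1$. Thus $U_0$ and $U_1$ are finite at $\eta/e$.

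When $P$ is rooted at a non-pendent vertex, its marked vertices are its hubs. So $P$ contributes at least $w(P)\eta^{|P|}$ to $(U_0+U_1)(\eta/e)$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $Y_P$ be the number of pieces isomorphic to $P$ in a uniformly random labelled tree on $n\ge3$ vertices. There is an absolute constant $C$ with $\mathbb EY_P\le Cn|P|^4w(P)$. For fixed $P$, $Y_P/n\to\pi(P)$ in mean square.
\end{lemma}

\begin{proof}
Write $s=|P|$ and $b=b(P)$. A tree with a distinguished piece of type $P$ consists of a copy of $P$ and a set of rooted trees attached to its hubs, each root having at least two childless children. By Cayley's formula, these rooted trees have exponential generating function
\[
R(z)=\bigl(1-(1+z)e^{-z}\bigr)\sum_{j\ge1}\frac{j^{j-1}}{j!}z^j.
\]
The first factor is entire and equals $\rho$ at $1/e$, where the second factor equals $1$. Therefore $q_j=e^{-j}[z^j]R(z)/\rho$ is a probability distribution, and $q_j\sim(2\pi)^{-1/2}j^{-3/2}$. Let $\Sigma$ be the sum of a Poisson$(\rho b)$ number of independent variables with this distribution. Then
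\begin{equation}\label{eq:EY}
\mathbb EY_P=\frac{n!\,[z^{n-s}]e^{bR(z)}}{n^{n-2}|\operatorname{Aut}P|}=\frac{n!\,e^n}{n^{n-2}}\,w(P)\Pr(\Sigma=n-s),
\qquad \frac{n!\,e^n}{n^{n-2}}\sim\sqrt{2\pi}\,n^{5/2}.
\end{equation}
If $k$ summands add up to $j\ge1$, one is at least $j/k$. So the $k$-fold convolution satisfies $q^{*k}_j=O(k^{5/2}j^{-3/2})$ uniformly, and $\Pr(\Sigma=j)=O(s^{5/2}(j+1)^{-3/2})$ for all $j\ge0$. Since $n\le s(n-s+1)$ for $s\le n$, the bound on $\mathbb EY_P$ follows.

For fixed $k$, splitting the convolution at $j/2$ and using induction gives $q_j^{*k}\sim kq_j$. By dominated convergence, $\Pr(\Sigma=j)/q_j\to\rho b$. Now (\ref{eq:EY}) gives $\mathbb EY_P/n\to\pi(P)$.

For the variance, take independent uniform $\xi_2,\dots,\xi_n\in\{1,\dots,n\}$ and join $i$ to $\min(\xi_i,i-1)$. After a random relabelling, this is a uniform labelled tree \cite{Aldous}. Changing one $\xi_i$ replaces at most one edge. Hub status can change only at the ends of the two edges involved, or at the neighbor of such an end when that end is pendent. These are $O(1)$ vertices, and pieces avoiding them and their neighbors are unchanged. So $Y_P$ changes by $O(\Delta)$, where $\Delta$ is the maximum degree.

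In a uniform labelled tree, $d(v)-1$ is binomial with parameters $n-2$ and $1/n$. Thus $\mathbb E\Delta^2\le(\sum_v\mathbb E\,d(v)^4)^{1/2}=O(\sqrt n)$. The Efron--Stein inequality \cite{Steele} bounds the variance by half the sum of the mean squared changes under resampling of one variable. Hence $\operatorname{Var}Y_P=O(n^{3/2})$.
\end{proof}

\begin{theorem}\label{thm:random}
Let $T$ be a uniformly random labelled tree on $n$ vertices.
\begin{enumerate}
\item[(a)] A deterministic algorithm, correct on every tree, computes $n_l$, a minimum leader set, and $Q_T$ in the product form of Lemma \ref{lem:pieces} in expected time $O(n)$ on a random access machine.
\item[(b)] Let $\gamma=\sum_{P\in\mathcal P}\pi(P)n_l(P)$ and $\sigma=\sum_{P\in\mathcal P}\pi(P)\ln n_s(P)$. Then $0<\gamma<1$, and in probability
\[
N_1\to\gamma,\qquad\frac{\ln n_s}n\to\sigma,\qquad\frac{\ln N_2}n\to\sigma+\gamma\ln\gamma+(1-\gamma)\ln(1-\gamma)<0.
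\]
\item[(c)] There is a constant $c_0>0$ such that $n_l\ge M+c_0n$ with probability tending to one.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Find the pieces in linear time and apply Theorem \ref{thm:alg} to each. A piece $P$ costs $2^{o(|P|)}$. By Lemma \ref{lem:count}, the expected total is at most $Cn\sum_P|P|^4w(P)2^{o(|P|)}$, and the series converges by Lemma \ref{lem:tail}.

(b) Both $n_l$ and $\ln n_s$ are additive over pieces, and on a piece $P$ they lie between $0$ and $|P|$. Lemmas \ref{lem:tail} and \ref{lem:count} and dominated convergence give $\sum_P|P|\,\mathbb E|Y_P/n-\pi(P)|\to0$. This proves the first two limits and $\sum_P\pi(P)|P|=1$. Since $1\le n_l(P)<|P|$, we get $0<\gamma<1$. Stirling's formula gives the third limit.

To find its sign, let $Y$ count the pieces that are paths on three vertices, so that $Y/n$ has a positive limit. A controlling set meets the pair of ends of each such piece. Select each vertex independently with probability $N_1$. The selected set has size $n_l$ with probability at least $1/(n+1)$, and given this size it is uniform. Hence $N_2\le(n+1)\bigl(1-(1-N_1)^2\bigr)^Y$, and the limit is negative.

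(c) Let $P^*$ be a vertex carrying three paths with one vertex and three paths with two vertices. Then $\pi(P^*)>0$. In each piece of this type, a minimum leader set $X$ meets at least two paths from each triple. For $\lambda\ne1$, a $\lambda$-eigenvector is constant on the three short paths. For $\lambda=1$, it is zero at the inner vertices of the three long paths and constant at their ends. So for every $\lambda$, each such piece gives a linear relation among the coordinates in $X$ on the $\lambda$-eigenspace. These relations involve disjoint sets of coordinates, and thus $m(\lambda)\le n_l-Y_{P^*}$. Take $c_0=\pi(P^*)/2$.
\end{proof}

\section{Examples and Discussion}\label{sec:ex}

By Theorem \ref{thm:random}(c), the equality $n_l=M$ is rare. We prove it for two classes that contain the Cayley trees. For fixed $\lambda$, define positive numbers
\[
t_v=1+\sum_ct_c\quad\text{if }Z_v(\lambda)=\emptyset,\qquad
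t_v=\Bigl(\sum_{c\in Z_v(\lambda)}t_c^{-1}\Bigr)^{-1}\quad\text{otherwise}.
\]

\begin{proposition}\label{prop:one}
The smallest sets on which no $\lambda$-eigenvector vanishes have size and number, respectively,
\begin{equation}\label{eq:one}
m(\lambda)=|\{v:a_v(\lambda)=0\}|-|\{v:a_v(\lambda)=\infty\}|,\qquad
\prod_{a_v(\lambda)=0}t_v\Big/\prod_{a_v(\lambda)=\infty}t_v.
\end{equation}
\end{proposition}

The multiplicity formula is known \cite{JT}; we need it together with the count.

\begin{proof}
The smallest size is $m(\lambda)$ by linear algebra. For $i=0,1$, let $f_v^i=\sum z^{|X|}$ over the sets $X\subseteq T_v$ that satisfy (i) on $T_v$ and have $\beta_v=i$. Let $\ell_v$ be the lowest term of $f_v^1$. We show by induction that the lowest term of $f_v^0$ is $t_vz\,\ell_v$.

If $Z_v=\emptyset$, then $f_v^1=\prod_cf_c^1$ and $f_v^0=(1+z)\prod_c(f_c^0+f_c^1)-f_v^1$. The claim follows, with $\ell_v=\prod_c\ell_c$. Otherwise,
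\[
f_v^0=(1+z)\prod_{c\notin Z_v}(f_c^0+f_c^1)\prod_{c\in Z_v}f_c^0,\qquad f_v^1=f_v^0\sum_{c\in Z_v}\frac{f_c^1}{f_c^0}.
\]
The claim follows again, with $\ell_v=(t_vz)^{-1}\prod_{c\in Z_v}(t_cz)\prod_c\ell_c$.

By Proposition \ref{prop:crit}, the sets in question are counted by $f_o^0$ if $a_o=0$, and by $f_o^0+f_o^1$ otherwise. In both cases the lowest term is $\prod_{a_v=0}(t_vz)/\prod_{a_v=\infty}(t_vz)$.
\end{proof}

\subsection{Trees with At Most One Long Pendent Path}

\begin{theorem}\label{thm:short}
Let $n\ge3$, and suppose that at most one pendent vertex of $T$ has a neighbor of degree two. Then $X$ controls $T$ if and only if no $1$-eigenvector vanishes on $X$. Hence $n_l$ and $n_s$ are given by (\ref{eq:one}) with $\lambda=1$, for any choice of root.
\end{theorem}

\begin{proof}
Only sufficiency needs proof. Root $T$ at a pendent vertex, choosing the exceptional one if it exists. Suppose a vertex has children and all of them are childless. Then it has at least two children, and $X$ contains one of them, because any two support a $1$-eigenvector.

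Let $\lambda\ne1$. A childless vertex has $a_v(\lambda)=1-\lambda\neq0$, so it never occurs in a sum in (\ref{eq:beta}). By induction, $\beta_v(\lambda)=0$ for every vertex with children: a sum has only zero terms, and a product has a zero factor. Thus (i) and (ii) hold.
\end{proof}

This covers all trees on at least three vertices that have no vertex of degree two. It also covers the tree in Section 4.1 of \cite{Dai}, for which (\ref{eq:one}) gives $n_l=2$ and $n_s=15$, as found there.

\subsection{Generalized Bethe Trees}

A \emph{generalized Bethe tree} is a rooted tree in which vertices of equal depth have equally many children. Their spectra are described in \cite{RS}. Let the root have height $g$, and let $\nu_k$ be the number of vertices of height $k$, with $\nu_{g+1}=0$. These vertices share one function $a_v$, which we write as $a_k$.

Start with $\Omega_0=\mathbb R$. For $k=0,\dots,g$, call $k$ \emph{active} if $\nu_k>\nu_{k+1}$ and $a_k$ has a zero in $\Omega_k$. In that case let $\Omega_{k+1}$ be the set of these zeros. Otherwise put $\Omega_{k+1}=\Omega_k$.

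\begin{theorem}\label{thm:bethe}
Every generalized Bethe tree has $n_l=M=\sum_{k\text{ active}}(\nu_k-\nu_{k+1})$.
\end{theorem}

\begin{proof}
Choose $\lambda$ in the nonempty set $\Omega_{g+1}$. By (\ref{eq:one}), $m(\lambda)=\sum_{a_k(\lambda)=0}(\nu_k-\nu_{k+1})$, which is at least the stated sum. It remains to construct a controlling set of the stated size.

For $v$ of height $k$, we build sets $X_v\subset X_v^+\subseteq T_v$ that differ in one vertex and both satisfy (i) on $T_v$. With $X_v$ we shall have $\beta_v=0$ outside $\Omega_k$, and with $X_v^+$ we shall have $\beta_v=0$ everywhere. At height zero, take $\emptyset$ and $\{v\}$.

Let $v$ have height $k+1$ and children $c_1,\dots,c_b$. Below $c_2,\dots,c_b$, use the sets $X_{c_i}^+$ if $k$ is active and the sets $X_{c_i}$ if it is not. Below $c_1$, use $X_{c_1}$ to obtain $X_v$ and $X_{c_1}^+$ to obtain $X_v^+$.

If $k$ is active, then $b\ge2$ and $c_2,\dots,c_b$ have value zero. So $\beta_v\le\beta_{c_1}$, and $\beta_v(\lambda)=0$ unless $a_k(\lambda)=0$. If $k$ is not active, all children have value zero outside $\Omega_k$. On $\Omega_k$, either $b=1$ or (\ref{eq:beta}) is a product. So again $\beta_v\le\beta_{c_1}$. The required properties follow in both cases.

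Finally, take $X_o^+$ if $g$ is active and $X_o$ otherwise. Then (ii) holds. Each active height $k$ has contributed $\nu_k-\nu_{k+1}$ leaders.
\end{proof}

\subsection{Cayley Trees}

The Cayley tree $C(g)$ has a root with three children, two children at every other internal vertex, and all pendent vertices at depth $g$. Theorem \ref{thm:short} applies. For $k<g$ we have $\nu_k=3\cdot2^{g-1-k}$, and the values $a_k(1)$ run through $0,\infty,2,1$ with period four. At the root, $a_g(1)=2-3/a_{g-1}(1)\ne0$. Therefore
\[
n_l=\sum_{0\le4j<g}(\nu_{4j}-\nu_{4j+1})=
\begin{cases}
\lceil2^{g+2}/5\rceil,&g\equiv1\pmod4,\\
\lfloor2^{g+2}/5\rfloor,&\text{otherwise}.
\end{cases}
\]
Since $n=3\cdot2^g-2$, it follows that $N_1\to4/15$.

If $t_v=u$ at height $4j$, its values at the next four heights below the root are $u/2$, $u+1$, $2u+3$ and $4u+7$. Thus its value at height $4j<g$ is $u_j=(10\cdot4^j-7)/3$. By (\ref{eq:one}),
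\[
n_s=\omega_g\prod_{1\le4j+1<g}(2u_j)^{3\cdot2^{g-2-4j}},\qquad
\omega_g=\begin{cases}3u_{(g-1)/4}^2,&g\equiv1\pmod4,\\1,&\text{otherwise}.\end{cases}
\]
The values of $n_l$ agree with Table 2 of \cite{Dai} for $g\le8$ and differ for every $g\ge9$. For $g=9$ and $g=10$ they are $410$ and $819$, while that table gives $432$ and $816$.

\section{Conclusion}\label{sec:end}

Controllability of an unweighted tree is decided by one recursion of sums and products for each irreducible factor of its Laplacian polynomial. There are only $O(n/\sqrt{\log n})$ such factors, so minimum leader sets can be found and counted in subexponential time. Saving a fixed power of $n$ in the exponent would give a similar saving for 3-SAT. Uniformly random labelled trees are solved in expected linear time, and generalized Bethe trees and trees with at most one long pendent path have explicit answers for $n_l$.

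The logarithmic gap between Theorems \ref{thm:alg} and \ref{thm:red} remains open. We have not optimized the constant in the expected running time or evaluated $\gamma$ and $\sigma$ numerically. For MPCS without an isolated vertex, Proposition \ref{prop:support} describes the candidates, but their minimality must still be checked against the other eigenvalues.

\end{document}
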